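# Max-Cut in Fixed Dimension: Five Coordinates Suffice for the Goemans–Williamson Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding the semidefinite relaxation of Max-Cut with a random hyperplane retains a fraction $\alpha_{GW}=0.87856\ldots$ of its value. The known examples showing that no rounding does better use vectors of unbounded dimension. Avidor and Zwick showed that a larger fraction is available in dimensions 2 and 3, and conjectured that this is so in every fixed dimension. We disprove their conjecture. (1) For the graph on the unit sphere of $\mathbb R^5$ that joins vectors at exactly the critical Goemans–Williamson angle, we express the adjacency operator in terms of correlations with one fixed vector. (2) We prove that the maximum cuts of this graph are precisely the hemispheres. (3) We construct finite weighted graphs whose optimal vector solutions all lie in five dimensions and whose integrality ratios tend to $\alpha_{GW}$. The worst ratio therefore equals $\alpha_{GW}$ in every dimension $d\ge5$. Only $d=4$ remains undecided.

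## 1 Introduction

Given nonnegative weights $W_{ij}$, let $\mathrm{sdp}_d(W)$ be the maximum of
$$\frac12\sum_{i,j}W_{ij}(1-z_i\cdot z_j)$$
over unit vectors $z_i\in\mathbb R^d$. The case $d=1$ is Max-Cut, and leaving $d$ unrestricted gives its semidefinite relaxation. The best guarantee that any procedure can offer for rounding $d$-dimensional solutions is
$$\alpha_d=\inf_W\frac{\mathrm{sdp}_1(W)}{\mathrm{sdp}_d(W)}.$$
Goemans and Williamson [9] proved that
$$\alpha_d\ \ge\ \alpha_{GW}=\min_{0<\varphi\le\pi}\frac{2\varphi}{\pi(1-\cos\varphi)},$$
where the minimum is attained at $\theta_*=2.33112\ldots$. Feige and Schechtman [8] proved that $\alpha_d\to\alpha_{GW}$. In 2005, Avidor and Zwick [1] conjectured that $\alpha_d>\alpha_{GW}$ for every $d$.

**Motivating example**: Hyperplane rounding is weakest on edges whose endpoints meet at angle $\theta_*$, so consider the graph consisting of all such edges. A hemisphere cuts the fraction $\theta_*/\pi\approx0.742$ of them in every dimension. On the circle this is far from optimal. Since $4\theta_*$ is close to $3\pi$, colouring the point at angle $\varphi$ by the sign of $\cos4\varphi$ cuts about $0.968$ of the edges. The advantage of the best colouring over the hemisphere tends to zero as the dimension grows. The conjecture requires that it never vanish, and we show that it has vanished in $\mathbb R^5$.

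Our starting point is an idea of Whitehill and Ramakrishnan [15], who studied measurements made by imperfect classifiers. The vectors with a prescribed correlation to $u$ form a sphere. The correlation of a random point of that sphere with a third vector $v$ is a deterministic term plus a multiple of one spherical coordinate, so the probability of a sign change is the measure of a cap. For us, $u$ is a vertex, the sphere is its neighbourhood, and $v$ points to the centre of mass of a competing cut. The cap measure is then the price that the competitor pays for each vertex it moves across the equator.

**Contributions**: (1) We compute this price, together with the interaction between moved vertices (Proposition 1). (2) We prove that the interaction never repays the price, so that hemispheres are the only maximum cuts (Propositions 2 and 3). (3) We pass to finite graphs and conclude that $\alpha_d=\alpha_{GW}$ for all $d\ge5$ (Proposition 4).

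## 2 Related Work

The value $\alpha_2=32/(25+5\sqrt5)=0.8844\ldots$ is due to Goemans (see [1]), and Avidor and Zwick [1] obtained $\alpha_3\ge0.8818$. Closest to our work is the paper of de Oliveira Filho and Vallentin [6]. They characterized $\alpha_d$ by a convex program and used it to compute upper bounds, which lie above $\alpha_{GW}$. To our knowledge, whether $\alpha_d>\alpha_{GW}$ had not been decided for any $d\ge4$. Chang, Ghoshal and Lee [3] improve on $\alpha_{GW}$ in every fixed dimension for the relaxation strengthened by triangle inequalities. Our result shows that the unstrengthened relaxation admits no such improvement.

Feige and Schechtman [8] showed that hemispheres are optimal when *all* angles above a threshold are edges. Rearrangement arguments of this kind [2] need a monotone kernel, and the edges concentrate at the threshold only as $d\to\infty$.

Kernels supported on a single angle appear in the spherical "grasshopper problem" [10]. For antipodal colourings of $S^2$ and acute angles, Chistikov et al. [4] proved that hemispheres are optimal only at the angles $\pi/k$. Llamas et al. [11] found that a flat boundary in three or more dimensions is stable under infinitesimal waves. That is a local statement, whereas we must compare the hemisphere with every cut.

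Two devices below come from the stability theory of geometric inequalities. One is to compare a set with the half-space given by its centre of mass, as Eldan does [7]. The other is to integrate a perturbation along the normals to the boundary, as Christ does [5].

## 3 Modelling assumptions

**Notation**: Put
$$\theta=\pi-\theta_*=0.81047\ldots,\qquad q=\cos\theta=0.68915\ldots,\qquad p=\sin\theta=0.72461\ldots.$$
Let $\mu$ and $\sigma$ be the uniform probability measures on $S^4\subset\mathbb R^5$ and on $S^3$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\sigma)$, and also use $\|\cdot\|$ for operator norms on that space.

A random edge $(u,\hat u)$ is drawn by sampling $u$ from $\mu$ and then sampling $\hat u$ uniformly from the 3-sphere
$$\mathcal T(u)=\{\hat u\in S^4:\hat u\cdot u=-q\}.$$
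Define the self-adjoint operator $Af(u)=-\mathrm E[f(\hat u)\mid u]$. For measurable $f:S^4\to[-1,1]$, let
$$\mathrm{cut}(f)=\tfrac12\big(1+\langle f,Af\rangle\big).$$
When $f$ takes the values $\pm1$, this is the probability that the edge is cut.

Given a unit vector $v$, we use latitudes $s,t\in(-\pi/2,\pi/2)$:
$$u=(\sin s)\,v+(\cos s)\,\omega,\qquad \hat u=(\sin t)\,v+(\cos t)\,\hat\omega,\qquad \omega,\hat\omega\in S^3\subset v^\perp .$$
Then $d\mu=\frac34\cos^3s\,ds\,d\sigma$. The hemisphere cut is $f_0=\operatorname{sign}s$. For a function $g$ on $S^4$, we write $g(s)$ for the function $g(s,\cdot)$ on $S^3$.

## 4 Correlation of $\hat u\in\mathcal T(u)$ with a fixed vector

Define $\gamma(s,t)\in[0,\pi]$ by
$$\cos\gamma=\frac{q+\sin s\sin t}{\cos s\cos t},$$
where the right side is truncated to $[-1,1]$. Let $K(s,t)$ be the operator on $L^2(\sigma)$ that multiplies spherical harmonics of degree $\nu-1$ by $(-1)^\nu\sin(\nu\gamma)/\nu$, for $\nu=1,2,\ldots$. Each multiplier is 1-Lipschitz in $\gamma$, so
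$$\|K(s,t)-K(s',t')\|\le|\gamma(s,t)-\gamma(s',t')|.\tag{1}$$

**Proposition 1.**

*(a) We have $Af_0=\operatorname{sign}(s)\,\psi(|s|)$, where $\psi$ is nondecreasing and $\psi(s)\ge1.21s$ for $0\le s\le0.65$.*

*(b) For $e,e'\in L^2(\mu)$,*
$$\langle e,Ae'\rangle=c\,Q(e\cos^2s,\ e'\cos^2s),\qquad Q(g,g')=\iint\big(g(s),K(s,t)g'(t)\big)\,ds\,dt,$$
*where $c=3/(2\pi p^2)<0.91$.*

*(c) Let $\xi=(\sin t+q\sin s)/(p\cos s)$. Wherever $0<\gamma<\pi$,*
$$\partial_s\gamma=-\frac{\sin t+q\sin s}{\cos^2s\,\cos t\,\sin\gamma}=-\frac{\xi}{\cos s\,\sqrt{1-\xi^2}}.\tag{2}$$
*Moreover, $\int|\partial_s\gamma|\cos t\,dt=2p$ for every $s$.*

*Proof.* Write $\hat u=-qu+pw$, with $w$ uniform on the unit sphere of $u^\perp$. The projection of $v$ onto $u^\perp$ has length $\cos s$. As in [15], it follows that
$$\sin t=-q\sin s+p\,\xi\cos s,$$
where, given $u$, the variable $\xi$ is one coordinate of a uniform point of $S^3$. Its density is $\frac2\pi\sqrt{1-\xi^2}$.

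For (a), put $\tau=q/p=0.9510\ldots$. The last display gives $\psi(s)=\Pr[|\xi|<\tau\tan s]$, which is nondecreasing. For $0\le s\le0.65$, the number $z=\tan^2s$ satisfies $z+z^2\le1$. Hence
$$\psi'(s)=\frac{4\tau}\pi(1+z)\sqrt{1-\tau^2z}\ \ge\ \frac{4\tau}\pi\sqrt{1+z-z^2-z^3}\ \ge\ \frac{4\tau}{\pi}>1.21 .$$

For (b), expanding the squares shows that $p\sqrt{1-\xi^2}=\cos t\sin\gamma$ when $|\xi|\le1$, and that $\sin\gamma=0$ otherwise. Since $d\xi=\cos t\,dt/(p\cos s)$, the pair $(s,t)$ has density $c\cos^2s\cos^2t\sin\gamma$.

Given $(s,t)$, the pair $(\omega,\hat\omega)$ has a rotation-invariant law and angle $\pi-\gamma$. Averaging at angle $\varphi$ on $S^3$ multiplies harmonics of degree $\nu-1$ by $\sin(\nu\varphi)/(\nu\sin\varphi)$. Setting $\varphi=\pi-\gamma$ and including the minus sign in $A$ proves (b).

For (c), differentiating $\cos\gamma$ gives (2). The substitution $t\mapsto\xi$ turns the integral into $p\int_{-1}^1|\xi|(1-\xi^2)^{-1/2}d\xi=2p$. ∎

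**Example**: A random hyperplane separates two vectors at angle $\theta_*$ with probability $\theta_*/\pi$. By rotation invariance,
$$\mathrm{cut}(f_0)=\theta_*/\pi,\qquad \langle f_0,Af_0\rangle=1-2\theta/\pi=0.4840\ldots.$$
Any $f:S^4\to[-1,1]$ can be written as $f_0-2e$, where $|e|\le1$ and $e$ has the sign of $s$. Part (a) gives
$$\langle f,Af\rangle=\langle f_0,Af_0\rangle-4\int|e|\,\psi(|s|)\,d\mu+4\langle e,Ae\rangle.\tag{3}$$
The last two terms are the price and the interaction described in Section 1.

## 5 Probability of cutting an edge

Propositions 2–4 are proved in Section 8. The first of them shows that a good cut has its centre of mass far from the origin.

**Proposition 2.** *For every $f\in L^2(\mu)$,*
$$\langle f,Af\rangle\le0.115\,\langle f,f\rangle+2.875\,\Big|\int f(u)\,u\,d\mu\Big|^2.$$

**Proposition 3.** *Every measurable $f:S^4\to[-1,1]$ satisfies $\mathrm{cut}(f)\le\theta_*/\pi$. Equality holds only if $f(u)=\operatorname{sign}(u\cdot v)$ almost everywhere, for some unit vector $v$.*

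Proposition 2 by itself does not control the interaction in (3), because the price $\psi$ vanishes at the equator. A layer of thickness $\varepsilon$ there has squared norm of order $\varepsilon$, but its price is of order $\varepsilon^2$.

We therefore spread the part of $e$ near the equator evenly along each meridian, over a band of fixed width. The spread layer has squared norm of order $\varepsilon^2$, so Proposition 2 becomes effective. Equations (1) and (2) bound the error caused by the spreading.

## 6 Finite graphs with five-dimensional optimal solutions

One could read the conjecture more narrowly, as a statement about graphs whose *unrestricted* relaxation has an optimal solution in $\mathbb R^d$. The following construction refutes that reading too. Fix an integer $\ell\ge4$.

1. Choose nodes $x_1,\ldots,x_m\in S^4$ and weights $w_i>0$ that integrate all polynomials of degree at most $2\ell$ exactly with respect to $\mu$. By Tchakaloff's theorem [14], $m$ need not exceed the dimension of this space of functions on $S^4$, which is $O(\ell^4)$.
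2. Let $k_i(u)$ be the multiple of $(1+x_i\cdot u)^\ell$ that has integral 1.
3. Set $W_{ij}=w_iw_j\,\mathrm E[k_i(u)k_j(\hat u)]$.

These weights are symmetric and nonnegative. Loops contribute to neither objective and may be deleted.

**Proposition 4.** *Every optimal solution of the unrestricted relaxation for $W$ spans at most five dimensions, and*
$$\frac{\mathrm{sdp}_1(W)}{\mathrm{sdp}_5(W)}\le\frac{2\theta_*/\pi}{1+q\,\ell^2/(\ell+4)^2}=\alpha_{GW}+O(1/\ell).$$
*Consequently, $\alpha_d=\alpha_{GW}$ for every $d\ge5$.*

## 7 Conclusions

We showed that: (1) on $S^4$, hemispheres are the only maximum cuts of the graph whose edges have exactly the critical angle; (2) weighted graphs with $O(\varepsilon^{-4})$ vertices and five-dimensional optimal solutions have integrality ratio at most $\alpha_{GW}+\varepsilon$; and (3) the Avidor–Zwick conjecture fails in every dimension $d\ge5$. In these dimensions no rounding procedure, whatever its running time, guarantees a larger fraction of the relaxation's value than a random hyperplane does.

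**Limitation and future work**: We have not determined $\alpha_4$. In that case the equator is $S^2$, and the multipliers of $K$ become Legendre polynomials in $\cos\gamma$. They are not uniformly Lipschitz in $\gamma$, so (1) fails. We expect that $\alpha_4=\alpha_{GW}$, but we have no proof.

## 8 Appendix

### 8.1 Proof of Proposition 2

By the Funk–Hecke formula [12], $A$ multiplies harmonics of degree $k$ on $S^4$ by $\lambda_k=(-1)^{k+1}P_k(q)$. Here $P_k$ is the Gegenbauer polynomial of index $3/2$, normalized by $P_k(1)=1$. Its values at $q$ satisfy $P_0=1$, $P_1=q$ and
$$(k+3)P_{k+1}=(2k+3)\,qP_k-kP_{k-1}.$$
Rounded to three decimals, the first eigenvalues are:

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $\lambda_k$ | −1 | 0.689 | −0.344 | 0.056 | 0.114 | −0.155 | 0.103 | −0.014 | −0.055 |

In terms of the Legendre polynomials $L_k$,
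$$P_k(q)=\frac{2\big(L_k(q)-L_{k+2}(q)\big)}{(2k+3)p^2}.$$
Bernstein's inequality [13, Theorem 7.3.3] states that $|L_k(\cos\theta)|<\sqrt{2/(\pi k\sin\theta)}$. For $k\ge9$ this is less than $0.313$, so
$$|\lambda_k|\le\frac{4\cdot0.313}{21\cdot0.525}<0.115 .$$
Thus $\lambda_k<0.115$ for all $k\ne1$. The degree-one component of $f$ has squared norm $5|\int fu\,d\mu|^2$, and $5(q-0.115)<2.875$. ∎

### 8.2 Proof of Proposition 3

**Step 1: Choosing the pole.** Let $r=|\int fu\,d\mu|$. If $r\le0.358$, Proposition 2 gives $\langle f,Af\rangle<0.4835<1-2\theta/\pi$, and we are done.

Otherwise, choose $v$ so that $\int fu\,d\mu=rv$, and write $f=f_0-2e$. Since $\int f_0u\,d\mu=\frac38v$, we have
$$\int eu\,d\mu=\delta v,\qquad \delta=\int|e|\,|\sin s|\,d\mu=\tfrac12\big(\tfrac38-r\big)<0.0085.\tag{4}$$
By (3), it suffices to prove that $\langle e,Ae\rangle<\int|e|\,\psi(|s|)\,d\mu$ unless $e=0$ almost everywhere.

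**Step 2: Spreading along meridians.** Let $h=1/6$, and let $B$ be the band $\{|s|\le h\}$. Write $e\cos^2s=g+g_1$, with $g$ supported on $B$ and $g_1$ on its complement $B^c$. Define
$$M=\int_{-h}^hg(s)\,ds,\qquad \bar g=\frac{M}{2h}\mathbf 1_B,\qquad R(s)=\int_{-h}^s\big(g(t)-\bar g(t)\big)\,dt .$$
Both $M$ and $R(s)$ are functions of $\omega$, and $R(\pm h)=0$. Put
$$D=\int_{S^3}\int_{-h}^h|s|\,|g|\,ds\,d\sigma,\qquad Z=\int_{-h}^h\|R(s)\|^2ds.$$

Let $J\ge0$ be a symmetric kernel on $[-h,h]^2$ with $J(-s,-t)=J(s,t)$. Suppose that $\int_0^sJ(s,t)\,dt\le js$ for $0\le s\le h$. Then
$$\iint J(s,t)\,\big(g(s),g(t)\big)\,ds\,dt\le2jD.\tag{5}$$
To see this, fix $\omega$. If $st<0$, then $g(s,\omega)g(t,\omega)\le0$. If $st>0$ and $|t|\le|s|$, the product is at most $|g(s,\omega)|$. Integrating these bounds and using the symmetry of $J$ gives (5).

Taking $J=1$ yields $\|M\|^2\le2D$. Next,
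$$R(y)=\int_{-h}^h g(s)\Big[\mathbf 1_{s<y}-\frac{y+h}{2h}\Big]ds .$$
Squaring and integrating over $y$ gives $Z=\iint G(s,t)(g(s),g(t))\,ds\,dt$, where
$$G(s,t)=\frac h6+\frac{s^2+t^2}{4h}-\frac{|s-t|}2\ \ge\ -\frac h3 .$$
For $0\le s\le h$,
$$\int_0^sG(s,t)\,dt=s\Big(\frac h6+\frac{s^2}{3h}-\frac s4\Big)\le\frac{hs}4 .$$
So (5) applies to $J=0.263+2G\ge0$ with $j=0.263+h/2$, and
$$0.263\,\|M\|^2+2Z\le0.7\,D.\tag{6}$$

Let $\tilde e=(\bar g+g_1)/\cos^2s$. By Proposition 1(b),
$$\langle e,Ae\rangle=\langle\tilde e,A\tilde e\rangle+c\big[Q(g,g)-Q(\bar g,\bar g)\big]+2c\,Q(g-\bar g,g_1).\tag{7}$$
The next three steps bound these three terms.

**Step 3: The spread function.** First,
$$\langle\tilde e,\tilde e\rangle\le\frac{3\,\|M\|^2}{8h\cos h}+\int_{B^c}e^2\,d\mu,\qquad \frac{3}{8h\cos h}<2.282 .$$
On $B$, the function $\tilde e$ is even in $s$. Hence the component of $\int\tilde eu\,d\mu$ along $v$ is $\int_{B^c}e\sin s\,d\mu$, which lies in $[0,\delta]$.

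By (4), the component orthogonal to $v$ is unchanged if $\tilde e$ is replaced by $\tilde e-e$. It therefore equals
$$\frac34\int_{S^3}\omega\int_{-h}^h(\bar g-g)\cos^2s\,ds\,d\sigma=-\frac34\int_{S^3}\omega\int_{-h}^hR\,\sin2s\,ds\,d\sigma .$$
Every $F\in L^2(\sigma)$ satisfies $|\int F\omega\,d\sigma|^2\le\|F\|^2/4$. By Cauchy–Schwarz, the squared length of this component is at most $\frac9{64}\cdot\frac{8h^3}3Z=Z/576$. Proposition 2 and $\delta<0.0085$ now give
$$\langle\tilde e,A\tilde e\rangle\le0.263\,\|M\|^2+0.01\,Z+0.115\int_{B^c}e^2\,d\mu+0.025\,\delta.\tag{8}$$

**Step 4: Edges inside the band.** For $|s|,|t|\le h$, we have $0<\cos\gamma<0.737$. Hence $\sin\gamma>0.675$, and also $\cos^2s\cos t>0.959$. Equation (2) gives $|\partial_s\gamma|\le1.55|t|+1.07|s|$, so by (1),
$$\|K(s,t)-K(0,t)\|\le1.55|st|+0.54s^2.\tag{9}$$
The same bound holds with the two variables exchanged. Write $K_0=K(0,0)$ and
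$$K(s,t)=K_0+[K(s,0)-K_0]+[K(0,t)-K_0]+X(s,t).$$
Applying (9) twice in the variable of smaller absolute value gives
$$\|X(s,t)\|\le1.55|st|+1.08\min(s^2,t^2)\le2.63|st|.$$

Since $|g|\le1$, we have $\int|s|\,\|g(s)\|^2ds\le D$. Cauchy–Schwarz then gives
$$\int|s|\,\|g(s)\|\,ds\le h\sqrt D,\qquad \int s^2\|g(s)\|\,ds\le h^2\sqrt{D/2}.$$
Together with $\|M\|^2\le2D$, these bounds imply
$$|Q(g,g)-(M,K_0M)|\le1.08\,\|M\|\,h^2\sqrt{D/2}+2.63\,h^2D\le3.71\,h^2D.$$
For $\bar g$, average the bound $\|K(s,t)-K_0\|\le1.55|st|+0.54(s^2+t^2)$ over $[-h,h]^2$:
$$|Q(\bar g,\bar g)-(M,K_0M)|\le0.75\,h^2\|M\|^2\le1.5\,h^2D.$$
Since $0.91\cdot5.21/36<0.14$, we obtain
$$c\big[Q(g,g)-Q(\bar g,\bar g)\big]\le0.14\,D.\tag{10}$$

**Step 5: Edges leaving the band.** For $|t|\ge h$, put
$$V(t)=\int_{-h}^h|\partial_s\gamma(s,t)|\,ds .$$
This is an even function of $t$. For $t\ge h$ and $|s|\le h$, we have $\xi>0$. Thus $\gamma(\cdot,t)$ is continuous, nonincreasing, and continuously differentiable except at one point at most. In particular it is absolutely continuous, and
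$$V(t)=\gamma(-h,t)-\gamma(h,t).\tag{11}$$

Integrate by parts in $s$, one harmonic degree at a time. The boundary terms vanish because $R(\pm h)=0$. Each multiplier of $K$ has $s$-derivative at most $|\partial_s\gamma|$ in absolute value. Summing over degrees by Cauchy–Schwarz gives
$$\begin{aligned}2c\,Q(g-\bar g,g_1)&\le2c\iint|\partial_s\gamma|\,\|R(s)\|\,\|g_1(t)\|\,ds\,dt\\&\le c\iint|\partial_s\gamma|\Big(\frac{3\cos t}2\|R(s)\|^2+\frac{2\,\|g_1(t)\|^2}{3\cos t}\Big)ds\,dt,\end{aligned}$$
where the integrals run over $|s|\le h<|t|$.

By Proposition 1(c), the first part is at most $3pcZ$. The second part equals $\frac{8c}9\int_{B^c}Ve^2\,d\mu$, with $V$ evaluated at the latitude. Therefore
$$2c\,Q(g-\bar g,g_1)\le1.98\,Z+0.81\int_{B^c}Ve^2\,d\mu.\tag{12}$$

**Step 6: Comparison with the price.** Define $\psi_1(s)=\psi(|s|)-0.025|\sin s|$. Insert (8), (10) and (12) into (7), and use (4), (6) and $e^2\le|e|$. This gives
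$$\int|e|\,\psi(|s|)\,d\mu-\langle e,Ae\rangle\ \ge\ \Big[\int_B|e|\,\psi_1\,d\mu-0.84D\Big]+\int_{B^c}|e|\,\big(\psi_1-0.115-0.81V\big)\,d\mu.\tag{13}$$
By Proposition 1(a), $\psi_1(s)\ge1.185|s|$ for $|s|\le\theta-h=0.6438\ldots$. Hence
$$\int_B|e|\,\psi_1\,d\mu\ge\tfrac34\cos h\cdot1.185\,D\ge0.87\,D,$$
and the bracket in (13) is at least $0.03D$.

It remains to show that $0.115+0.81V(t)<\psi_1(t)$ for $t\ge h$. Formula (11) gives
$$V(h)=0.8225\ldots-0.7422\ldots<0.081,\qquad V(\theta-h)=\gamma(-h,\theta-h)=0.726\ldots<0.73 .$$

Suppose first that $h\le t\le\theta-h$. Then $0<\xi<1$ for $|s|<h$, and $\xi$ is affine in $\sin t$. Since $\xi/\sqrt{1-\xi^2}$ is convex on $[0,1)$, equation (2) shows that $V$ is a convex function of $\sin t$. So the inequality
$$0.115+0.81V(t)<1.185\sin t$$
needs checking only at the two endpoints:

- At $t=h$, the left side is below $0.181$ and the right side is above $0.195$.
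- At $t=\theta-h$, the left side is below $0.707$ and the right side is above $0.711$.

Since $1.185\sin t\le\psi_1(t)$ on this interval, the claim holds there.

Now suppose that $t\ge\theta-h$. Then $\gamma(h,t)=0$. Also $q\sin t>\sin h$, so (2) with the variables exchanged shows that $\gamma(-h,t)$ is nonincreasing in $t$. Thus $0.115+0.81V(t)<0.707$, whereas $\psi_1(t)\ge1.21\cdot0.64-0.025>0.74$.

The right side of (13) is therefore positive unless $e=0$ almost everywhere. ∎

### 8.3 Proof of Proposition 4

For $z\in\mathbb R^m$, define $Sz=\sum_iw_iz_ik_i$. Exactness of the nodes gives $\sum_iw_ik_i\equiv1$. Hence
$$\sum_{i,j}W_{ij}=1,\qquad -\sum_{i,j}W_{ij}z_iz_j=\langle Sz,ASz\rangle .$$
If every $z_i$ is $\pm1$, then $|Sz|\le1$, and the corresponding cut has weight $\mathrm{cut}(Sz)$. Proposition 3 gives $\mathrm{sdp}_1(W)\le\theta_*/\pi$.

Give $\mathbb R^m$ the inner product $\sum_iw_iz_iz_i'$. Restriction to the nodes is then an isometry on polynomials of degree at most $\ell$. The map $S$ vanishes on the orthogonal complement of these restrictions, because $k_i(u)$ is such a polynomial in $x_i$.

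By exactness and the Funk–Hecke formula, $S$ sends the restriction of a harmonic $Y$ of degree $k\le\ell$ to $\kappa_kY$. Here $|\kappa_k|\le1$, because each $k_i$ is a probability density, and
$$\kappa_1=\frac{\int_{-1}^1y(1+y)^\ell(1-y^2)\,dy}{\int_{-1}^1(1+y)^\ell(1-y^2)\,dy}=\frac\ell{\ell+4}.$$
Every nonzero eigenvalue of $S^*AS$ is therefore of the form $\kappa_k^2\lambda_k$. Since $\ell\ge4$, we have $\kappa_1^2q\ge q/4>0.115$. By Section 8.1, the largest eigenvalue is $\kappa_1^2q$, and its eigenspace is the five-dimensional space of restricted linear functions.

Now let $z_1,\ldots,z_m$ be unit vectors of any dimension, so that $\sum_iw_i|z_i|^2=1$. Applying the eigenvalue bound to each coordinate gives
$$\frac12\sum_{i,j}W_{ij}(1-z_i\cdot z_j)\le\frac{1+\kappa_1^2q}2 .$$
Equality holds exactly when $z_i=Lx_i$ for all $i$ and some linear map $L$. The choice $z_i=x_i$ attains it. Thus $\mathrm{sdp}_5(W)=(1+\kappa_1^2q)/2$ is the unrestricted optimum, and every optimal solution spans at most five dimensions.

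Finally, $\alpha_{GW}=(2\theta_*/\pi)/(1+q)$. Letting $\ell\to\infty$ gives $\alpha_d\le\alpha_{GW}$ for every $d\ge5$. The reverse inequality is the theorem of Goemans and Williamson [9]. ∎
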